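# The Critical Penalty for Alpha-Trimming: Consistency of the Modified BIC over All Regression Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

The modified BIC behind alpha-trimming (Surjanovic, Henrey and Loughin, 2024) charges $3\alpha\log m$ for splitting a node with $m$ observations. It is known to choose consistently between a root and a stump when $\alpha=1$, the dimension is fixed, and a common variance estimate is supplied. We prove that under pure noise it rejects all trees simultaneously, at any depth, on any design, and with the local variance estimates that the algorithm actually uses. It suffices that leaves exceed a constant size and that $\alpha$ exceeds, by a fixed margin, the value

$$\alpha_c=\max_{m\in\{n_{\min},\,n\}}\frac{\log(d^2m/k)}{3\log m}.$$

Here $d$ is the dimension, $k$ is the minimum leaf size, and $n_{\min}$ is the minimum size of a node that may be split. Lower bounds show that $\alpha_c$ is sharp, uniformly over growth rules, in fixed dimension and in polynomial regimes. In fixed dimension with a large constant leaf size the threshold is $1/3$, half of what counting trees gives. We also prove that the algorithm recovers a true tree with several splits and unequal leaf variances, and that single-observation leaves can defeat it for every $\alpha$.

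## 1. Introduction

Pruning lets the trees of a random forest be deep where the regression function varies and shallow where it is flat. Alpha-trimming, proposed by Surjanovic, Henrey and Loughin (2024; hereafter SHL), does this in one upward pass through each tree. At every node it compares the information value of the unsplit node with the information accumulated in the surviving branch below it.

The main theoretical result of SHL, their Propositions 1 and 2, concerns a single split. If the data come from a root or a stump, their criterion selects the correct one of the two with probability tending to one. The algorithm faces a harder problem. It compares a node with an entire branch, which was chosen from the same responses and may have a number of leaves proportional to $n$. It also estimates different variances in different parts of the branch. A single-split result does not say which values of $\alpha$ are safe in this situation.

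We determine the critical value of $\alpha$ for a guarantee that holds however the tree was grown. Counting the possible splits of a node of size $m$ calls for a penalty of about $\log(d^2m^2)$. The correct leading term turns out to be $\log(d^2m/k)$. The saving comes from a covering theorem: up to a small weighted error, the split locations of a tree can be described with about half the usual number of bits, whatever the dependence among the features.

Section 2 sets notation. Section 3 writes accumulated information as a function of the tree, states the results, and relates them to earlier work. Section 4 discusses their limits. All proofs are in the appendix.

## 2. Preliminaries and notation

We observe responses $Y_1,\dots,Y_n$ at design points $x_1,\dots,x_n\in\mathbb R^d$. Random designs are handled by conditioning. Under the *root model*, the $Y_i$ are i.i.d. $\mathcal N(\mu,\sigma^2)$ with $\sigma^2>0$.

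A split $(j,l)$ sends $x$ to the left if $x^{(j)}<l$ and to the right otherwise. We identify a node $N$ with the set of observations it contains, and write $N_0$ for the whole sample. Fix integers $k\ge1$ and $2k\le n_{\min}\le n$. Let $\mathcal T$ be the set of trees on $N_0$ that have at least one split, at least $k$ observations in every leaf, and at least $n_{\min}$ in every internal node. A *growth rule* is any method, possibly randomized, of choosing such a tree from the data.

The branch of $T$ rooted at $N$ is $T_N$, and the parent of a leaf $A$ is $p(A)$. Sums over $A$ run over leaves, and sums over $N$ run over internal nodes. Put $S_N=\sum_{i\in N}(Y_i-\bar Y_N)^2$ and

$$R(T)=\sum_A S_A,\qquad \Lambda(T)=\sum_N\log|N|,\qquad H(T)=\sum_N\log\frac{d^2|N|}{k}.$$

## 3. Alpha-trimming of whole trees

### 3.1 Accumulated information

The information value of an unsplit node is $I_0(N)=|N|\log(2\pi S_N/|N|)+|N|$. Unwinding the recursion of SHL gives the following value for a tree with at least one split:

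$$I(T)=\sum_A\left[|A|\log(2\pi\hat\sigma_A^2)+\frac{S_A}{\hat\sigma_A^2}\right]+3\alpha\Lambda(T),\qquad \hat\sigma_A^2=\frac{R(T_{p(A)})}{|p(A)|}.$$

Alpha-trimming visits children before parents. At a node $N$ with surviving branch $T'$, it keeps the split if $I(T')<I_0(N)$ and otherwise makes $N$ a leaf. We work in exact arithmetic, without the numerical variance floor used in SHL's software.

The *common-variance version* uses one estimate $\hat\sigma^2>0$ throughout. After shared terms are dropped, it replaces $I$ and $I_0$ by

$$\mathrm{BIC}(T)=R(T)/\hat\sigma^2+3\alpha\Lambda(T),\qquad \mathrm{BIC}_0(N)=S_N/\hat\sigma^2 .$$

For stumps and $\alpha=1$, this is the comparison analyzed by SHL.

### 3.2 The critical trimming parameter

Define

$$\alpha_c=\max_{n_{\min}\le m\le n}\frac{\log(d^2m/k)}{3\log m},$$

so that $H(T)\le3\alpha_c\Lambda(T)$ for $T\in\mathcal T$. The ratio is monotone in $m$, so the maximum is attained at an endpoint. If $k\ge d^2$, then $\alpha_c\le1/3$. If $d$ is fixed and $n_{\min}\to\infty$, then

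$$\alpha_c=\frac{\log(n/k)}{3\log n}+o(1).\tag{1}$$

### 3.3 Theoretical results

We begin with the root model. The constants below do not depend on the dimension or the design.

**Proposition 1.** *For each $\gamma\in(0,1)$ there are $c\in(0,1)$ and $m_0$, depending only on $\gamma$, with the following property. Suppose the root model holds, $n_{\min}\ge m_0$, and $\alpha\ge(1+\gamma)\alpha_c+\gamma$.*

*(a) For every $k\ge1$ and every statistic $\hat\sigma^2>0$,*

$$\Pr\Big(\min_{T\in\mathcal T}\mathrm{BIC}(T)\le \mathrm{BIC}_0(N_0)\Big)\le 2n^{-c}+\Pr\big(\hat\sigma^2<(1-c)\sigma^2\big).$$

*(b) If $k\ge m_0$, then*

$$\Pr\Big(\min_{T\in\mathcal T}I(T)\le I_0(N_0)\Big)\le 2n^{-c}.$$

*In particular, under (b), alpha-trimming returns the root with probability at least $1-2n^{-c}$ for every growth rule.*

Proposition 1 of SHL is the case of (a) with $\alpha=1$, $k=1$, $n_{\min}=n$ and fixed $d$. Part (b) shows that any $\alpha>1/3$ works for the full algorithm once $k$ exceeds both $d^2$ and a constant depending on $\alpha$.

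We next allow a signal. In the *tree model*, $d$ is fixed, the pairs $(X_i,Y_i)$ are i.i.d., and $X_i$ has a strictly positive density on $[0,1]^d$. There is a fixed tree $T^\star$, whose leaves have positive volume, such that $Y\mid X=x\sim\mathcal N(\mu_A,\sigma_A^2)$ with $\sigma_A^2>0$ on each leaf $A$. The mean is not constant on any internal node.

An *$r$-copy* of $T^\star$ has the same shape and split variables as $T^\star$, and each of its nodes differs from the corresponding true node in at most $r$ observations. For an internal node $N$ of $T^\star$ with split $(j_N,l_N)$, let

$$\rho_N(j,l)=\min_{a,b}\ \mathbb E\Big[\big(Y-a\mathbf 1(X^{(j)}<l)-b\mathbf 1(X^{(j)}\ge l)\big)^2\,\mathbf 1(X\in N)\Big].$$

The *margin condition* is that, for some $c_0>0$, all such $N$, and all $(j,l)$,

$$\rho_N(j,l)-\rho_N(j_N,l_N)\ge c_0\Pr(X\in N\text{ and the two splits disagree at }X).\tag{2}$$

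**Proposition 2.** *Assume the tree model. Fix $\alpha$ and $\gamma$, and suppose that $k\ge m_0$ and $\alpha\ge(1+\gamma)\alpha_c+\gamma$ for all large $n$.*

*(a) Suppose that, with probability tending to one, the grown tree can be pruned to an $r_n$-copy $\hat T$ of $T^\star$, where $r_n=o(\log n)$. Then alpha-trimming returns exactly $\hat T$ with probability tending to one. If the leaf variances are equal and $\hat\sigma^2$ is consistent, the same holds for the common-variance version, with $k\ge m_0$ weakened to $n_{\min}\ge m_0$.*

*(b) Under (2), CART using all $d$ features with $n_{\min}=o(n)$ satisfies the hypothesis of (a). Condition (2) holds for every stump. It also holds if the features are independent and each true split uniquely minimizes $\rho_N$.*

This contains Proposition 2 of SHL. For a true stump, it adds that every spurious split below the first is removed.

The next result shows that neither the threshold nor a restriction on leaf size can be dispensed with.

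**Proposition 3.** *Let the $Y_i$ be i.i.d. $\mathcal N(0,1)$, let $\alpha\ge0$, and fix $\gamma\in(0,1)$. In each case below there is a growth rule for which, with probability tending to one, alpha-trimming removes no split.*

*(a) The design has distinct first coordinates, $n_{\min}\le n/4$, and $\alpha\le\log(n/k)/(3\log n)-\gamma$.*

*(b) The design is suitably chosen, $2\le d\le n^{1/\gamma}$, $n^\gamma\le n_{\min}\le n^{1-\gamma}$, and $\alpha\le\alpha_c-\gamma$.*

*(c) The design has distinct first coordinates, $k=1$, and $n_{\min}\ge3$ and $\alpha$ are arbitrary constants.*

*Cases (a) and (b) also apply to the common-variance version with a consistent $\hat\sigma^2$.*

By (1), case (a) matches Proposition 1 in fixed dimension. Case (b) matches it in polynomial regimes. In those regimes, the choice $\alpha=1$ is safe when $d\le(n_{\min}\sqrt k)^{1-\epsilon}$ and can fail when $d\ge(n_{\min}\sqrt k)^{1+\epsilon}$.

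Proposition 1 rests on a uniform likelihood bound. For $\theta=(a,s)$, let

$$\ell_\theta(y)=\tfrac12\big[y^2-(y-a)^2/s-\log s\big]$$

be the log-likelihood ratio of $\mathcal N(a,s)$ to $\mathcal N(0,1)$. Put $L_A=\sup_\theta\sum_{i\in A}\ell_\theta(Y_i)$ and $L(T)=\sum_AL_A$. The supremum is taken either over the *mean family* ($s=1$) or over the *full family* ($s>0$).

**Proposition 4.** *For each $\eta\in(0,1)$ there is $C=C(\eta)$ with the following property. Let the $Y_i$ be i.i.d. $\mathcal N(0,1)$ and let $u\ge0$. Use the mean family with any $k$, or the full family with $k\ge C$. With probability at least $1-2e^{-u}$, every $T\in\mathcal T$ satisfies*

$$2L(T)\le(1+\eta)H(T)+\eta\Lambda(T)+C(K+u),$$

*where $K$ is the number of splits of $T$.*

This bound in turn rests on a deterministic covering theorem. Fix a tree shape with $K$ internal nodes $v$, together with its split variables. A vector $t\in\mathbb R^K$ of split locations then determines nodes $N_v(t)$ and leaves $A(t)$. A *box* is a product of intervals in $\mathbb R^K$. The pair $(i,A)$ is *ambiguous* on a box if $i\in A(t)$ for some but not all $t$ in the box.

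**Proposition 5.** *Let $B>1$ and $\epsilon\in(0,1)$. Let $h_v\ge1$ be integers that do not increase from parent to child. Give each pair $(i,A)$ weight $w_A\ge0$, and let $V\ge k\sum_Aw_A$. The set*

$$\Big\{t:\ |N_v(t)|\le kB^{h_v}\text{ for all }v,\quad \sum_Aw_A|A(t)|\le V\Big\}$$

*can be covered by at most*

$$\big(1200\,\epsilon^{-3/2}\big)^K\prod_v\big(410\sqrt B\big)^{h_v}$$

*boxes, on each of which the ambiguous pairs have total weight at most $\epsilon V$.*

For large $B$, a node of size $m$ contributes a factor of roughly $\sqrt{m/k}$, in place of its $m-1$ possible split locations.

### 3.4 Previous work

The closest result is that of SHL, who attribute accumulated information pruning to Henrey (2016) and the root–stump consistency property to Surjanovic (2021). Their proof under the root model is a union bound over split locations.

When $d=1$, choosing a tree is a change-point problem. Following Yao (1988), Zheng, Eckley and Fearnhead (2019) prove consistency with a penalty of $(2+\epsilon)\log n$ per change and a known variance. Verzelen et al. (2020) obtain the sharp $\sqrt{2\log\log n}$ detection threshold for one change, and optimal rates for several changes using a multiscale penalty. These papers treat shrinking jumps and global minimization under the alternative, which we do not. They involve only one ordering of the data.

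For multivariate trees, Klusowski and Tian (2024) and Xu, Ghosh and Tan (2026) prove risk bounds with penalties of order $\log(nd)$ per leaf. Xu, Cai and Tan (2026) prove spatial adaptation of CART stopped at a sufficiently large impurity threshold. Engler et al. (2025) regularize CART using single-split $p$-values. We know of no earlier sharp penalty constant that is uniform over multivariate trees and designs, and of no earlier consistency theorem for the full alpha-trimming recursion.

Several ingredients are borrowed. The square-root saving in Lemma 7(b) is the partitioning idea of Overmars and Yap (1991); see Chan (2013) for a weighted form. The same exponent appears in the union bounds for cubes of Boissonnat et al. (1998). Covering only points of small depth is the idea of shallow cuttings (Matoušek, 1992). Those results are formulated in fixed dimension. Here the dimension is the number of splits, so we need constants that are only exponential in it, as well as a separate scale for every node. Bounding likelihood ratios by description lengths follows Barron and Cover (1991).

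## 4. Conclusion

The modified BIC extends from one split to whole trees, and $\log(d^2m/k)$ per split is the leading penalty for a guarantee that holds under every growth rule. Local variance estimation does not change this term when leaves are large enough. With single-observation leaves and a fixed $n_{\min}$, it destroys the uniform guarantee.

The results have limits. The constant $m_0$ has not been optimized and is not a practical recommendation. The lower bounds use specially constructed growth rules, so greedy CART may tolerate a smaller $\alpha$. Finally, the proofs require independent observations within a tree. They cover subsampling without replacement, but not bootstrap duplicates.

## Appendix A: Proofs

Propositions 1 and 2 use Proposition 4, which uses only Proposition 5. We also need the following inequality for a tree $T$ rooted at $N$:

$$I_0(N)-I(T)\ \ge\ |N|\log\frac{S_N}{R(T)}-3\alpha\Lambda(T)\ \ge\ \frac{S_N-R(T)}{S_N/|N|}-3\alpha\Lambda(T).\tag{3}$$

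To see this, put $s=R(T)/|N|$. We claim that the unpenalized part of $I(T)$ is at most $|N|\log(2\pi s)+|N|$. Each child $M$ of $N$ contributes at most $|M|\log(2\pi s)+R(T_M)/s$. For a leaf this is an equality. For an internal child it follows by induction, because the expression is minimized at $s=R(T_M)/|M|$. Adding the two contributions proves the claim. The second inequality in (3) is $\log x\ge1-1/x$.

### Proof of Proposition 1

Standardize so that $\mu=0$ and $\sigma=1$. In the mean family, $S_{N_0}-R(T)\le2L(T)$. In the full family,

$$I_0(N_0)-I(T)\le2L(T)-3\alpha\Lambda(T).$$

Indeed, $I_0(N_0)$ is at most the deviance at the true parameters, and each leaf term of $I(T)$ is at least the minimized deviance of that leaf.

Apply Proposition 4 with $\eta=\gamma/2$ and $u=c\log n$. Choose $m_0\ge\max(C,e^{C/\eta})$ and $0<c<\min(\eta/C,\gamma/4)$. Since $\Lambda(T)\ge K\log n_{\min}$ and $\Lambda(T)\ge\log n$, we have $C(K+u)\le2\eta\Lambda(T)$. With probability at least $1-2n^{-c}$, every $T\in\mathcal T$ therefore satisfies

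$$2L(T)\le3\big[(1+\gamma/2)\alpha_c+\gamma/2\big]\Lambda(T)\le\frac{1+\gamma/2}{1+\gamma}\,3\alpha\Lambda(T)<(1-c)\,3\alpha\Lambda(T).$$

Both bounds follow. The branch presented to the algorithm at the root belongs to $\mathcal T$, which gives the last assertion. ∎

### Proof of Proposition 2

**Part (a).** We first show that all splits below $\hat T$ are removed. Condition on the design. With probability tending to one, every true leaf contains at least a fixed fraction of the sample.

If $T^\star$ has $K^\star$ splits, there are at most $(2r_n+1)^{K^\star}$ distinct $r_n$-copies. This is because each left child is an initial segment of its parent in a known variable, with size within $r_n$ of a known number.

Let $D$ be a leaf of one of these copies, corresponding to the true leaf $A$. Let $\mathcal E_D$ be the event that some tree $T$ on $D$ obeying the size restrictions has $I(T)\le I_0(D)$. This event is empty if $|D|<n_{\min}$. Otherwise, replacing $n$ by $|D|$ does not increase $\alpha_c$. Proposition 1 then gives $P_0(\mathcal E_D)\le2|D|^{-c}$, where $P_0$ makes the responses in $D$ i.i.d. $\mathcal N(\mu_A,\sigma_A^2)$.

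Their actual law $P$ differs from $P_0$ in at most $r_n$ coordinates. Only finitely many normal laws occur, so for some fixed $p>1$ we have $\mathbb E_0(dP/dP_0)^p\le e^{O(r_n)}$. By Hölder's inequality,

$$P(\mathcal E_D)\le e^{O(r_n)}\big(2|D|^{-c}\big)^{1-1/p}=n^{-c(1-1/p)+o(1)}.$$

A union bound over $D$ shows that, with probability tending to one, the algorithm collapses the branch under every leaf of $\hat T$.

Now let $\hat N$ be an internal node of $\hat T$, corresponding to the true node $N$. Misplaced observations change sums of squares by $O_P(r_n\log n)$. Hence, in probability,

$$\frac{S_{\hat N}}n\to\Pr(X\in N)\operatorname{Var}(Y\mid X\in N),\qquad \frac{R(\hat T_{\hat N})}n\to\sum_{A\subset N}\Pr(X\in A)\sigma_A^2 .$$

The first limit is strictly larger, because the mean is not constant on $N$. The penalty is $O(\log n)$. By (3) and induction up the tree, every split of $\hat T$ is kept.

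For the common-variance version, use Proposition 1(a) with the constant $(1-c)\sigma^2$ as the variance estimate. Its conclusion transfers to $\hat\sigma^2$ on the event $\hat\sigma^2\ge(1-c)\sigma^2$. The rest of the argument is unchanged.

**Part (b).** We show by induction down $T^\star$ that CART uses the true variables and misplaces $O_P(1)$ observations. Any $r_n\to\infty$ with $r_n=o(\log n)$ then suffices.

We use the following case of Theorem 3.2.5 of van der Vaart and Wellner (1996). Suppose that losses $f_\theta$ and a discrepancy $\Delta(\theta)$ from $\theta_0$ satisfy, near $\theta_0$ and for small $\delta$,

$$P(f_\theta-f_{\theta_0})\gtrsim\Delta(\theta)^2,\qquad \mathbb E\sup_{\Delta(\theta)<\delta}|(P_n-P)(f_\theta-f_{\theta_0})|\lesssim\delta/\sqrt n.$$

If $\hat\theta$ is consistent and $P_nf_{\hat\theta}\le P_nf_{\theta_0}+O_P(1/n)$, then $\Delta(\hat\theta)=O_P(n^{-1/2})$. By their Theorem 2.14.1, the second displayed condition holds when the differences lie in a fixed VC class and have an envelope of $L^2$ norm $O(\delta)$.

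Suppose the claim holds down to the node $\hat N$ corresponding to $N$. For each fixed $r$, the $r$-copies of the preceding part of the tree misplace a bounded set of observations determined by the design. The responses in $\hat N\triangle N$ are therefore $O_P(1)$.

The CART criterion on $\hat N$, divided by $n$, converges to $\rho_N$ uniformly in $(j,l)$. This follows from the uniform laws of large numbers for $1$, $Y$ and $Y^2$ over rectangles. Children $D$ of small probability are controlled by $(\sum_DY_i)^2/|D|\le\sum_DY_i^2$. The true split is admissible with probability tending to one. By (2) and positivity of the density, CART therefore selects $j_N$ with probability tending to one, and its location and child means $\hat\theta=(\hat l,\hat a,\hat b)$ converge to their population values $\theta_0=(l_N,a_N,b_N)$.

Let $f_\theta$ be the squared loss of this stump multiplied by $\mathbf 1(X\in N)$. Since $\hat N\triangle N$ contributes $O_P(1)$ to the total loss, $P_nf_{\hat\theta}\le P_nf_{\theta_0}+O_P(1/n)$. Let $\pi(l)$ be the probability on the right of (2) for $j=j_N$, and set

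$$\Delta(\theta)^2=\pi(l)+(a-a_N)^2+(b-b_N)^2.$$

The population child means at $l$ differ from $(a_N,b_N)$ by $O(\pi(l))$. Together with (2), this gives $P(f_\theta-f_{\theta_0})\gtrsim\Delta(\theta)^2$ locally.

Let $G_\delta$ be the union of the disagreement regions with $\pi(l)<\delta^2$. It has probability at most $2\delta^2$. The loss differences with $\Delta<\delta$ lie in a VC class and have envelope $C(1+|Y|)(\delta+\mathbf 1(X\in G_\delta))$, whose $L^2$ norm is $O(\delta)$. Thus $\pi(\hat l)=O_P(1/n)$. Since $G_{M/\sqrt n}$ contains at most $2M^2$ observations in expectation, the induction is complete.

It remains to check (2) in the two stated cases. The function $\rho_N$ is continuous in $l$. When the minimizer is unique, compactness therefore reduces the check to $j=j_N$ and $l$ near $l_N$.

For a stump, uniqueness follows from positivity of the density. Let $p$ and $p_0$ be the probabilities to the left of $l$ and $l_N$. For $p>p_0$ the excess loss is $(\mu_1-\mu_2)^2p_0(p-p_0)/p$. The other side is symmetric.

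For independent features, the population gain along $j_N$ is proportional to $s(p)^2/(p(1-p))$, where $p$ is the conditional probability of going left and $s$ is piecewise linear. Let $G>0$ be the maximum of this ratio, attained at $p_0$. The function $\sqrt{Gp(1-p)}-|s(p)|$ is nonnegative, vanishes at $p_0$, and is strictly concave on each side near $p_0$. It therefore grows at least linearly away from $p_0$, which gives (2). ∎

### Proof of Proposition 3

Write $Z_E=|E|^{-1/2}\sum_{i\in E}Y_i$. Splitting a node into $E$ and $F$ lowers the sum of squares by

$$\frac{|F|}{|E|+|F|}\Big(Z_E-\sqrt{|E|/|F|}\,Z_F\Big)^2.\tag{4}$$

In (a) and (b), the internal nodes and the sets $F$ will range over polynomially many fixed sets of polynomial size. Gaussian and chi-squared tail bounds then give $Z_F=O_P(\sqrt{\log n})$ and $S_N/|N|\to1$, uniformly. Also, $\alpha$ is bounded. By (3), both versions of the algorithm keep every split with probability tending to one, provided that

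$$S_N-R(T_N)\ge(3\alpha+\gamma)\Lambda(T_N)\quad\text{at every internal node.}\tag{5}$$

**Part (a).** The hypothesis implies $n/k\ge n^{3\gamma}$. Order the sample by the first coordinate and divide its middle third into disjoint runs of $k$ observations. Let $E$ be the run with the largest $Z_E$. The runs are independent, so $Z_E^2\ge(2-o_P(1))\log(n/k)$.

Split first at the left end of $E$ and then at its right end. By (4), the second split gains at least $(3\alpha+3\gamma-o_P(1))\,2\log n$. Both internal nodes have $\Lambda(T_N)\le2\log n$, so (5) holds.

**Part (b).** Put $\tau=1/\log n$ and $z=\lceil k\log^5n\rceil$. Divide the indices into consecutive blocks of size $z$, the last possibly incomplete. For $i$ in block $b$, let $x_i^{(j)}=b+u_{ij}$ with $u_{ij}\in[0,1)$. For a complete block $b$ and $j\ne j'$, define the *candidate*

$$E_{b,j,j'}=\{i\text{ in block }b:\ u_{ij}\ge1-\tau,\ u_{ij'}<\tau\}.$$

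We can choose the $u_{ij}$ so that every candidate has size between $\tau^2z/2$ and $2\tau^2z$, and distinct candidates share at most $2\tau^3z$ points. Indeed, independent uniform choices have these properties with probability tending to one, by Chernoff's bound, because $\tau^3z\ge\log^2n$. Fix such a design. Each candidate has at least $k$ points, and the variables $Z_E$ have pairwise correlations at most $4\tau$.

Let $m\in\{n_{\min},n\}$ attain $\alpha_c$. Collect consecutive blocks into groups of $q=\lceil\min(m,n/10)/z\rceil$. For large $n$ there are at least three complete groups, $qz\ge n_{\min}$, and $\log(qz)=(1+o(1))\log m$. A complete group has $J=qd(d-1)$ candidates, where

$$\log J=(3\alpha_c+o(1))\log m\ge2\gamma^2\log n.$$

Slepian's inequality states that increasing the correlations of a standardized Gaussian vector makes its maximum stochastically smaller. The largest $Z_E$ in a group therefore dominates $\sqrt{4\tau}\,G_0+\sqrt{1-4\tau}\max_{1\le r\le J}G_r$, where the $G_r$ are independent standard normals. For each fixed $\eta\in(0,1)$, this falls below $\sqrt{(2-\eta)\log J}$ with probability $O(n^{-2})$. Hence the best candidates of all complete groups simultaneously satisfy $Z_E^2\ge(2-o_P(1))\log J$.

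Take the best candidate $E_{b,j,j'}$ from every even-numbered group that is followed by a complete group. The corresponding splits $(j,b+1-\tau)$ have nested left sides. Arrange them in a balanced binary tree and call its leaves *cells*. Each cell contains a complete odd-numbered group and has at most $4qz$ points. Split the cell immediately to the right of $(j,b+1-\tau)$ at $(j',b+\tau)$. Its left child is exactly $E_{b,j,j'}$, which is a vanishing fraction of the cell. The resulting tree belongs to $\mathcal T$.

Every internal node $N$ contains some number $r\ge1$ of selected candidates and at most $r+1$ cells, so $T_N$ has at most $2r$ splits. In a balanced tree on $r+1$ cells, the logarithms of the numbers of cells under the internal nodes sum to $O(r)$. Thus, using (4) for the second bound,

$$\Lambda(T_N)\le2r(1+o(1))\log m,\qquad S_N-R(T_N)\ge2r(3\alpha_c-o_P(1))\log m,$$

uniformly in $N$. This proves (5).

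**Part (c).** Put $s=n_{\min}$ and fix an integer $M>\max(s,6\alpha s)$. Divide the middle third of the ordered sample into windows of length $M$. Choose the window $G$ that minimizes $\sum Y_i^2$ over its last $s-1$ points. Since $\Pr(\chi^2_{s-1}\le n^{-1/s})\gtrsim n^{-1/2}$, this minimum is at most $n^{-1/s}$ with probability tending to one. The other responses in $G$ are independent standard normals.

Split the root into $A$ and $N'=G\cup F$, where $A$ and $F$ are the points before and after $G$. Split $N'$ into $G$ and $F$. Within $G$, remove single points from the left until only the last $s-1$ remain. Let $\varrho\in(0,n^{-1/s}]$ be the residual sum of squares of that last leaf.

Every internal node $N\subset G$ has $R(T_N)=\varrho$. Hence $I(T_N)=|N|\log\varrho+O(1)$, whereas $I_0(N)=O_P(1)$. All these splits are kept, and $I(T_G)\le-(M/s)\log n+O(1)$.

The variance assigned to $F$ lies between $S_F/|N'|$ and $S_{N'}/|N'|$. Its leaf term is therefore at most $I_0(N')+O_P(1)$, and

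$$I(T_{N'})\le I_0(N')+I(T_G)+3\alpha\log n+O_P(1).$$

The variance assigned to $A$ is $s'=R(T)/n\le S_{N_0}/n$, which tends to one. We have $I_0(N')\le|N'|\log(2\pi s')+S_{N'}/s'$ and $S_A+S_{N'}=R(T)+O_P(1)$. Consequently

$$I(T)\le I_0(N_0)+I(T_G)+6\alpha\log n+O_P(1).$$

Since $M/s>6\alpha$, the top two splits are also kept. ∎

### Proof of Proposition 4

We give each fitted tree a short approximate description. One union bound controls the part of the likelihood determined by the description. A second, cruder union bound controls the remainder, and its cost is multiplied by a small constant.

Put $\zeta=\eta/12$. Constants $C$ depend only on $\zeta$ and may change from line to line. Let

$$w(\theta)=\tfrac12\big(a^2+\psi(\log s)\big),\qquad \psi(x)=e^x-1-x.$$

In either family, $L_A=|A|\,w(\hat\theta_A)$, where $\hat\theta_A=(\hat a,\hat s)$ is the maximizer.

The function $\theta\mapsto\log\mathbb E\,e^{\ell_\theta(Y_1)/\zeta}$ is smooth near $(0,1)$, vanishes there, and is nonnegative by Jensen's inequality. It is therefore $O(\|\theta-(0,1)\|^2)$. The function $w$ is comparable to this squared distance near $(0,1)$ and is bounded away from zero elsewhere. So there are $\delta\in(0,1)$ and $C_0>0$, depending only on $\zeta$, such that

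$$\log\mathbb E\,e^{\ell_\theta(Y_1)/\zeta}\le C_0w(\theta)\quad\text{whenever }w(\theta)\le\delta.\tag{6}$$

Set $\epsilon=\frac12\min(\zeta\delta,1/C_0)$ and $B=820^{1/\zeta}$.

**Rounding the parameters.** For a leaf $A$, put $g_A=\lceil\log_2|A|\rceil$. Round $\log\hat s$ toward zero to $\log s=p_A2^{-g_A/2}$. Then round $\hat a$ toward zero to $a=q_A\sqrt s\,2^{-g_A/2}$. Here $p_A,q_A\in\mathbb Z$. Call the result $\theta_A$, and put $w_A=w(\theta_A)\le w(\hat\theta_A)$. Since $\psi(x)\le x^2$ for $|x|\le1$,

$$L_A-\sum_{i\in A}\ell_{\theta_A}(Y_i)=\frac{|A|}2\left[\frac{(\hat a-a)^2}{s}+\psi\Big(\log\frac{\hat s}s\Big)\right]\le1.\tag{7}$$

The number $V=\sum_Aw_A2^{g_A}$ is determined by the triples $(g_A,p_A,q_A)$, and

$$k\sum_Aw_A\le\sum_Aw_A|A|\le V\le2L(T).$$

The bounds $\psi(x)\ge\min(x^2,|x|)/e$ and $|A|\hat a^2\le2L_A$ give $|\log\hat s|\le1+2eL_A/k$ and

$$|p_A|\le8(1+L_A),\qquad |q_A|\le4(1+L_A)e^{3L_A/k}.\tag{8}$$

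In the mean family the exponential factor is absent. In the full family we assume $k\ge12/\zeta$.

**Describing the tree.** A description $\kappa$ is a sequence of choices. Given the earlier choices, the lengths assigned to the options at each step satisfy $\sum e^{-\text{length}}\le1$. The total lengths $|\kappa|$ then satisfy $\sum_\kappa e^{-|\kappa|}\le1$.

1. Record the shape, the split variables, and $h_v=\lceil\log_B(|N_v|/k)\rceil\ge1$. Assign length $(2K+1)\log2+K\log d+\sum_vh_v\log2$.
2. Record the triples $(g_A,p_A,q_A)$, assigning length $2\log(3+|z|)$ to an integer $z$. By (8) and $\sum_A\log|A|\le2\Lambda(T)$, the total is at most $\zeta L(T)+\zeta\Lambda(T)+CK$.
3. For the data recorded so far, fix a cover from Proposition 5. Record a box $Q$ containing the split locations of $T$. Assign as length the logarithm of the number of boxes.
4. For each ambiguous pair $(i,A)$ with $w_A>\delta$, record whether $i\in A$, with length $\log2$. There are at most $\epsilon V/\delta\le\zeta L(T)$ such pairs.

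Because $\log(820\sqrt B)=(\frac12+\zeta)\log B$, steps 1 and 3 together have length at most $\frac12H(T)+\zeta\Lambda(T)+CK$. Hence

$$|\kappa|\le\tfrac12H(T)+2\zeta\Lambda(T)+2\zeta L(T)+CK.\tag{9}$$

**Two union bounds.** The set of possible descriptions is countable and does not depend on the responses. Say that a tree *fits* $\kappa$ if it has the recorded shape and variables, arises from a vector in $Q$, and agrees with step 4.

For each leaf label $A$, let $A^-$ consist of the observations that belong to $A(t)$ throughout $Q$, together with those declared to be members in step 4. This set depends only on $\kappa$. For every tree that fits $\kappa$,

$$A^-\subset A,\qquad A^-=A\ \text{ if }w_A>\delta,\qquad \sum_Aw_A|A\setminus A^-|\le\epsilon V.$$

Define

$$M(\kappa)=\sum_A\sum_{i\in A^-}\ell_{\theta_A}(Y_i),\qquad M'(\kappa,T)=\sum_A\sum_{i\in A\setminus A^-}\ell_{\theta_A}(Y_i).$$

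If some tree fits $\kappa$, the sets $A^-$ are disjoint, so $\mathbb E\,e^{M(\kappa)}=1$. By Markov's inequality, with probability at least $1-e^{-u}$ all such descriptions satisfy

$$M(\kappa)\le|\kappa|+u.$$

For a fixed fitting pair, (6) gives $\mathbb E\,e^{M'(\kappa,T)/\zeta}\le e^{C_0\epsilon V}$. Given the shape and variables, $\sum_Te^{-\Lambda(T)}\le1$, because a node $N$ can be split on a given variable in fewer than $|N|$ ways. Thus, with probability at least $1-e^{-u}$, all fitting pairs satisfy

$$M'(\kappa,T)\le\zeta\big(|\kappa|+\Lambda(T)+C_0\epsilon V+u\big).$$

Apply both bounds to a tree and its own description, for which $C_0\epsilon V\le L(T)$. By (7) and (9),

$$L(T)\le M+M'+K+1\le\frac{1+\zeta}2H(T)+4\zeta\Lambda(T)+4\zeta L(T)+C(K+u).$$

Rearranging, with $\zeta=\eta/12$, proves the result. ∎

### Proof of Proposition 5

A *half-line* is a set $(x,\infty)$ or $(-\infty,x]$. A *half-space* restricts one coordinate of $\mathbb R^K$ to a half-line. An *orthant* is an intersection of half-spaces on distinct coordinates. A set *crosses* a box if it meets the box without containing it. If an orthant meets a box, its *degree* on the box is the number of its half-spaces that cross the box. Shrinking the box cannot increase the degree. All families below are finite, may contain repeats, and have nonnegative weights.

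**Lemma 6.** *Given weighted half-lines, let $g(t)$ be the weight of those not containing $t$. There is a finite partition of $\mathbb R$ into intervals $J_1,J_2,\dots$ such that each interval is crossed by weight at most $1$, and $t\in J_r$ implies $r\le2g(t)+2$.*

*Proof.* Let $F(t)$ be the weight of the half-lines whose endpoint is less than $t$. For $t<t'$, those containing exactly one of $t,t'$ have weight $F(t')-F(t)$. Take as intervals the nonempty level sets of $\lfloor F\rfloor$. Each is crossed by weight at most $1$.

Number the intervals in increasing order of their minimum of $g$. If $t\in J_r$, then each of $J_1,\dots,J_r$ contains a point where $g\le g(t)$. The values of $F$ at the leftmost and rightmost of these points differ by at least $r-2$. Every half-line counted in this difference misses one of the two points, so $r-2\le2g(t)$. ∎

**Lemma 7.** *Let $b\ge1$ and $U>0$.*

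*(a) Given weighted half-spaces in $\mathbb R^K$, the points lying in half-spaces of total weight at most $U$ can be covered by at most $(4eb)^K$ boxes, each crossed by weight at most $U/b$.*

*(b) Given orthants of total weight at most $U$, the space $\mathbb R^K$ can be covered by at most $(8eb)^K$ boxes, on each of which the orthants of degree at least two have weight at most $U/b^2$.*

*Proof.* The number of sequences of $K$ positive integers with sum at most $M$ is $\binom{\lfloor M\rfloor}{K}\le(eM/K)^K$.

For (a), multiply the weights by $Kb/U$ and apply Lemma 6 in each coordinate to the complementary half-lines. Each product of the resulting intervals is crossed by original weight at most $U/b$. For a point to be covered, the interval indices sum to at most $2Kb+2K\le4Kb$.

For (b), fix $t$ and process the coordinates in order. Initially all orthants are unmarked. At coordinate $v$, consider the orthants that restrict this coordinate, have not been discarded, and have at most one mark. Multiply the original weight of each unmarked one by $Kb/U$, and that of each once-marked one by $Kb^2/U$. Apply Lemma 6 to their half-lines and record the index $r_v$ of the interval containing $t_v$. Discard those whose half-line misses this interval. Add a mark to those whose half-line crosses it.

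At each step, the orthants receiving a first mark have original weight at most $U/(Kb)$, and those receiving a second mark have original weight at most $U/(Kb^2)$. In total, weight at most $U/b$ is ever marked and weight at most $U/b^2$ is marked twice. Every orthant of degree at least two on the final box has been marked twice.

The sequence $(r_v)$ determines the box. Each orthant is discarded at most once, so the total rescaled weight discarded is at most

$$U\cdot\frac{Kb}U+\frac Ub\cdot\frac{Kb^2}U=2Kb.$$

A half-line not containing $t_v$ either misses the chosen interval or crosses it. Writing $g_v$ for the function of Lemma 6 at step $v$, we obtain $\sum_vg_v(t_v)\le2Kb+K$. Hence $\sum_vr_v\le4Kb+4K\le8Kb$. ∎

We now prove the proposition by bringing in the nodes one scale at a time. Put $W=\sum_Aw_A$. We may assume that $W>0$ and that the set to be covered is nonempty. Fix a point $t$ of that set. We construct nested boxes containing $t$. Each is chosen from a list that depends only on the previous boxes and the data in the statement.

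Let $\bar h$ be the value of $h_v$ at the root. At stage $h=\bar h,\bar h-1,\dots,0$, call $v$ *active* if $h_v>h$, and let $K_h$ be the number of active nodes. Ancestors of active nodes are active. Call a leaf *complete* if all its ancestors are active.

Let $O^h_{i,A}$ be the orthant of location vectors for which every active ancestor of $A$ sends observation $i$ toward $A$. If $A$ is incomplete and $v$ is its highest inactive ancestor, then $t\in O^h_{i,A}$ exactly when $i\in N_v(t)$. Since $|N_v(t)|\le kB^h$,

$$\sum_{A\text{ incomplete}}w_A\,\#\{i:t\in O^h_{i,A}\}\le U_h:=kB^hW.\tag{10}$$

Call a pair $(i,A)$ *open* on a box at stage $h$ if $O^h_{i,A}$ meets the box and either $A$ is incomplete or the orthant has degree at least two. We maintain a box $Q_h\ni t$ on which the open pairs have weight at most $3U_h$. At stage $\bar h$, take $Q_{\bar h}=\mathbb R^K$. All pairs together have weight $nW\le U_{\bar h}$.

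Suppose that $Q_{h+1}$ is given. Apply Lemma 7(b) in the $K_h$ active coordinates to the orthants $O^h_{i,A}$ of the pairs open at stage $h+1$, with $U=3U_{h+1}$ and $b=\sqrt{3B}$. Intersect a box containing $t$ with $Q_{h+1}$, and call the result $Q'$.

A pair that was not open either had an orthant missing $Q_{h+1}$, or had a complete leaf and degree at most one. In the first case its new, smaller orthant still misses the box. In the second case its orthant is unchanged. Therefore *all* pairs of degree at least two on $Q'$ together have weight at most $3U_{h+1}/(3B)=U_h$.

Next consider the pairs whose leaf is incomplete at stage $h$ and whose degree on $Q'$ is one. Within $Q'$, each of their orthants coincides with a single half-space. By (10), those containing $t$ have weight at most $U_h$. Apply Lemma 7(a) to these half-spaces in the active coordinates, with $U=U_h$ and $b=1$. Intersect a box containing $t$ with $Q'$ to obtain $Q_h$.

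Every pair open on $Q_h$ is of one of three kinds:

- it has degree at least two on $Q'$;
- its leaf is incomplete, and it has degree one on both $Q'$ and $Q_h$;
- its leaf is incomplete, and it has degree zero on $Q_h$, so that its orthant contains $t$.

Each kind has weight at most $U_h$, the last by (10). This restores the invariant. The number of choices at this stage is at most

$$\big(8e\sqrt{3B}\cdot4e\big)^{K_h}\le\big(410\sqrt B\big)^{K_h},$$

and $\sum_{h=0}^{\bar h-1}K_h=\sum_vh_v$.

At stage $0$ every leaf is complete and $O^0_{i,A}=\{t':i\in A(t')\}$. The pairs of degree at least two on $Q_0$ have weight at most $3kW\le3V$. Apply Lemma 7(b) to them with $U=3V$ and $b=\sqrt{6/\epsilon}$, and intersect as before. This reduces their weight to at most $\epsilon V/2$.

Among the pairs of degree one on the new box, those whose orthants contain $t$ have weight at most $\sum_Aw_A|A(t)|\le V$. Apply Lemma 7(a) to all these degree-one pairs with $U=V$ and $b=2/\epsilon$, and intersect once more. Those that remain ambiguous have weight at most $\epsilon V/2$.

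The ambiguous pairs on the final box thus have weight at most $\epsilon V$. The last two steps involve at most $(8e\sqrt{6/\epsilon}\cdot8e/\epsilon)^K\le(1200\,\epsilon^{-3/2})^K$ choices. Multiplying the counts completes the proof. ∎

## References

Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Transactions on Information Theory* 37.

Boissonnat, J.-D., Sharir, M., Tagansky, B. and Yvinec, M. (1998). Voronoi diagrams in higher dimensions under certain polyhedral distance functions. *Discrete & Computational Geometry* 19.

Chan, T. M. (2013). Klee's measure problem made easy. *Proceedings of FOCS*.

Engler, N., Lindholm, M., Lindskog, F. and Nazar, T. (2025). Regularisation of CART trees by summation of p-values. Preprint.

Henrey, A. (2016). Thesis, Simon Fraser University, as cited by SHL.

Klusowski, J. M. and Tian, P. M. (2024). Large scale prediction with decision trees. *Journal of the American Statistical Association* 119.

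Matoušek, J. (1992). Reporting points in halfspaces. *Computational Geometry* 2.

Overmars, M. H. and Yap, C.-K. (1991). New upper bounds in Klee's measure problem. *SIAM Journal on Computing* 20.

Surjanovic, N. (2021). Thesis, Simon Fraser University, as cited by SHL.

Surjanovic, N., Henrey, A. and Loughin, T. M. (2024). Alpha-trimming: locally adaptive tree pruning for random forests. arXiv:2408.07151.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Verzelen, N., Fromont, M., Lerasle, M. and Reynaud-Bouret, P. (2020). Optimal change-point detection and localization. arXiv:2010.11470.

Xu, Z., Cai, Y. and Tan, Y. S. (2026). On stopping rules and spatial adaptation for CART. arXiv:2608.15649.

Xu, Z., Ghosh, S. and Tan, Y. S. (2026). On the statistical optimality of optimal decision trees. arXiv:2603.05340.

Yao, Y.-C. (1988). Estimating the number of change-points via Schwarz' criterion. *Statistics & Probability Letters* 6.

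Zheng, C., Eckley, I. A. and Fearnhead, P. (2019). Consistency of a range of penalised cost approaches for detecting multiple changepoints. arXiv:1911.01716.
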